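# Uniform stability of user equilibrium under imperfect route swapping with separable link costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** User equilibrium is usually justified by a process in which drivers move to quicker routes. Real drivers misjudge travel times, and their errors could accumulate. We consider static networks with $m$ links, fixed demands, and separable, continuous, nondecreasing link performance functions. We allow every continuous-time route-swapping process in which no driver moves to a route that is more than $\varepsilon$ slower. We prove that there is a constant $C$, depending only on $m$, with three properties. A process that starts at user equilibrium keeps all link travel times within $C\varepsilon$ of equilibrium forever. From any initial state, travel times eventually oscillate by at most $C\varepsilon$. Under arbitrary perception errors of this size, Smith's dynamics, and Jin's First-In-First-Out dynamics started with all routes in use, bring travel times asymptotically within $C\varepsilon$ of equilibrium. The constant is very large, but it is independent of the demands, the link performance functions and the swapping rule. The first two properties fail for symmetric, non-separable functions.

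## 1 Introduction

The traffic assignment problem asks how origin-destination (O-D) demands spread over a road network. Its standard solution is the user equilibrium (UE) of Wardrop (1952), in which every used route is a quickest route for its O-D pair. The prediction is credible only if the day-to-day behavior of drivers keeps the network near this state.

Smith (1984) and Jin (2007) studied this question with dynamical systems of route flows. In Jin's model, a form of the replicator dynamics (Taylor and Jonker, 1978), a route loses flow at a rate equal to its O-D First-In-First-Out (FIFO) violation. Jin proved stability of UE by using the objective function of Beckmann, McGuire and Winsten (1956), the BMW objective function, as a Lyapunov function. The same argument covers many other rules (Sandholm, 2001), but it has two limits. If drivers accept routes that are $\varepsilon$ slower, each switch can raise the BMW objective function, and switches can go on forever. Moreover, a value of this function near its minimum says little about the travel time on a steep link. Small errors made by many drivers might therefore build up a large delay at one bottleneck.

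Several earlier results bear on this possibility. Balcan, Blum and Mansour (2013) showed that small cost perturbations can snowball in some potential games. Candogan, Ozdaglar and Parrilo (2013) bounded their effect in finite near-potential games, with constants that depend on the size of the game. For static flows, Lin, Roughgarden, Tardos and Walkover (2011) bounded the maximum equilibrium travel time relative to the optimum independently of the link performance functions, and Cheng and Jiang (2026) bound the social cost of approximate equilibria. The closest dynamic results that we know concern particular functions. For linear functions, they are the boundedness theorem for products of affine projections (Meshulam, 1996) and the finite-length theorem of Güntürk and Thao (2020), whose constants depend on the metric. For the logarithm, the corresponding confinement statement is the core of the proof of the global attractor conjecture announced by Craciun (2015). We claim no priority for that case.

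In this paper, we show that errors are amplified by at most a factor that depends on the number of links, for all separable, continuous, nondecreasing link performance functions and all swapping rules. To our knowledge, no such uniform bound on travel times along a process was known. Instead of a Lyapunov function, we use the fact, proved below, that the net effect of arbitrarily many switches can be certified by a bounded number of comparisons of travel times.

Section 2 gives the model, the main theorem and an example. Section 3 proves the result on certificates, and Section 4 derives the main theorem from it. Section 5 concludes.

## 2 A model of imperfect route swapping

The network has $m$ links. Each O-D pair has a fixed positive demand and a nonempty set of simple routes, and $Q$ is the total demand. We write $f_k$ for route flows and $x_a$ for link flows. Each link travel time $t_a(x_a)$ is a continuous, nondecreasing function, which we extend to negative flows by $t_a(0)$. The route travel time $c_k$ is the sum of $t_a$ along route $k$. The notation $j\sim k$ means that routes $j$ and $k$ connect the same O-D pair.

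A state $f$ is a *$\rho$-equilibrium* if $c_k\le \min_{j\sim k}c_j+\rho$ whenever $f_k>0$. A UE is a $0$-equilibrium. All UE have the same link travel times, denoted by $t^*$ (see Lemma 4.2).

### 2.1 Route swapping and O-D FIFO violation

**Definition 2.1.** A *swapping process* is an absolutely continuous path of feasible route flows $f(\tau)$, $\tau\ge0$, with
$$\dot f_k=\sum_{j\sim k}(s_{jk}-s_{kj}).$$
The switching rates $s_{jk}(\tau)\ge0$ are locally integrable and vanish when $f_j(\tau)=0$. The process is *$\varepsilon$-rational* if
$$s_{jk}(\tau)>0\quad\Longrightarrow\quad c_k(\tau)\le c_j(\tau)+\varepsilon .$$

Nothing else is assumed about who switches, when, or how fast. For example, let drivers perceive $\tilde c_k=c_k+e_k(\tau)$, where the errors are measurable and $|e_k|\le\varepsilon/2$. Then both of the following rules are $\varepsilon$-rational:
$$s_{jk}=f_j(\tilde c_j-\tilde c_k)^+, \tag{1}$$
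$$s_{jk}=f_jf_k(\tilde c_j-\tilde c_k)^+. \tag{2}$$
Without errors, (1) is Smith's system and (2) is Jin's system $\dot f_k=-J_k$. Here $J_k=f_k\sum_{j\sim k}f_j(c_k-c_j)$ is the O-D FIFO violation. At a $\rho$-equilibrium, $|J_k|\le q f_k\rho$, where $q$ is the demand of the O-D pair.

### 2.2 Stability properties of UE

**Theorem 2.2.** For every $m$ there is a constant $C$ such that, for every network as above with $m$ links and every $\varepsilon\ge0$, each $\varepsilon$-rational process has the following properties.

(a) If $f(0)$ is a $\rho$-equilibrium, then for all $\tau$ the state $f(\tau)$ is a $C(\rho+\varepsilon)$-equilibrium, and
$$|t_a(x_a(\tau))-t_a^*|\le C(\rho+\varepsilon)\qquad\forall\,a .$$

(b) For any initial state,
$$\limsup_{\tau\to\infty}t_a(x_a(\tau))-\liminf_{\tau\to\infty}t_a(x_a(\tau))\le C\varepsilon\qquad\forall\,a .$$
Moreover, the switches that save more than $C\varepsilon$ have total volume at most $CQ$.

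(c) If the process follows (1), or follows (2) with all $f_k(0)>0$, then
$$\limsup_{\tau\to\infty}|t_a(x_a(\tau))-t_a^*|\le C\varepsilon\qquad\forall\,a .$$

**Remarks.**

1. The route sets are arbitrary. If (2) starts with some routes unused, then (c) holds with $t^*$ replaced by the travel times of the partial user equilibrium (Jin, 2007) that is the UE of the initially used routes.
2. Suppose that the actual link travel times are asymmetric, non-monotone or time-dependent, but differ from $t_a(x_a)$ by at most $\delta$. Swapping to routes that are actually quicker is then $m\delta$-rational. By (b), any cycles or chaos in travel times have amplitude at most $(Cm+2)\delta$.
3. Consider a discrete-time process that stays feasible and moves flow each day only from used routes to routes that are no slower, such as Euler's method for Jin's system. If no link travel time changes by more than $\delta$ in a day, its linear interpolation is $m\delta$-rational. Thus slow oscillations of large amplitude cannot persist.
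4. The constant cannot be polynomial in $m$. Lin et al. (2011) give networks with a flow of maximum travel time $1$, which is a $1$-equilibrium, whose UE travel times are exponential in the number of nodes.

### 2.3 An example

Separability cannot be weakened to symmetry. Take three O-D pairs, each with demand $2$ and two parallel links. For pair $i$, the second link has travel time $5$. The first link has flow $1+y_i$ and travel time $5+\partial Z/\partial y_i$, where
$$Z=\tfrac12(y_1+y_2)^2+\tfrac12(\delta y_1+y_3)^2,\qquad 0<\delta\le1 .$$
These functions are affine, symmetric and monotone, and $y=0$ is a UE.

Along $y=(\tau,-\tau,0)$, $0\le\tau\le1$, the gradient of $Z$ is $(\delta^2\tau,0,\delta\tau)$. The process is therefore $\delta^2$-rational, yet it ends with the two used routes of pair 3 differing by $\delta$. It can be reversed and repeated forever. Since $\delta$ is arbitrary, neither (a) nor (b) holds with a constant depending only on $m$.

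## 3 Certificates for the decrease of the BMW objective function

### 3.1 Certificates and their normal form

In this section the links form an arbitrary finite set $E$, flows are arbitrary vectors in $\mathbb R^E$, and $\|\cdot\|$ is the $1$-norm. A *cost system* $u$ is a family of nondecreasing functions $u_a:\mathbb R\to\mathbb R$. We write $u(x)=(u_a(x_a))_{a}$. The change of the corresponding BMW objective function is
$$\Delta_u(x,y)=\sum_a\int_{x_a}^{y_a}u_a(\xi)\,d\xi\ \le\ u(y)\cdot(y-x).$$

A *comparison* is an expression $\zeta(u)=\sum_h s_h u_{a_h}(\xi_h)$ with signs $s_h=\pm1$. The numbers $\xi_h$ are its *levels*. Its *direction* is $\sum_h s_h\mathbf 1_{a_h}$, where $\mathbf 1_a$ is a unit vector. For a fixed cost system $t$, the comparison is *valid* if $\zeta(t)\le0$. We say that $u$ *obeys* a set $\Sigma$ of comparisons if all $|u_a|\le1$ and $\zeta(u)\le0$ for all $\zeta\in\Sigma$.

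**Definition 3.1.** Let $L\subseteq\mathbb R^E$ be a rational subspace. A pair $(x,y)$ is *$(n,\eta)$-certified in $L$* if there is a set $\Sigma$ of at most $n$ valid comparisons, each with at most $n$ terms and with direction in $L$, such that $\Delta_u(x,y)\le\eta$ for every cost system $u$ that obeys $\Sigma$.

We call $\eta$ the *error*. Certificates for $(x,y)$ and $(y,z)$ combine into one for $(x,z)$, and both parameters add.

We use a standard polyhedral fact. For a rational polyhedral cone $W$ there is a constant $C$ such that every vector $\lambda\ge0$ can be written as
$$\lambda=\sum_z\ell_z z+e,\qquad \ell_z>0,\quad e\ge0,\quad \|e\|\le C\operatorname{dist}(\lambda,W), \tag{3}$$
where the $z$ are nonzero, nonnegative integer vectors in $W$ with $\|z\|\le C$. To see this, expand $(\lambda,\operatorname{dist}(\lambda,W))$ in integer generators of the cone $\{(\lambda,\delta):\lambda\ge0,\ \operatorname{dist}(\lambda,W)\le\delta\}$, and collect the generators with $\delta\ge1$ into $e$.

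After reflecting coordinates, (3) gives a *conformal decomposition* (cf. Rockafellar, 1969). Up to a remainder of norm at most $C\operatorname{dist}(v,L)$, any vector $v$ is a positive combination of integer vectors $d\in L$ with $\|d\|\le C$, where each nonzero $d_a$ has the sign of $v_a$.

**Lemma 3.2 (normal form).** There is a constant $C=C(|E|,n)$ with the following property. Let $(x,y)$ be $(n,\eta)$-certified in $L$. Then the intervals from $x_a$ to $y_a$ can be cut into at most $C$ *parts*, and one cut per link may be prescribed. Let part $p$ have link $a(p)$, length $\lambda_p$, sign $s_p=\operatorname{sign}(y_{a(p)}-x_{a(p)})$, and endpoint $\xi_p$ on the side of $y$. Then
$$\lambda=\sum_z\ell_z z+e,\qquad \ell_z>0,\quad e\ge0,\quad\|e\|\le C\eta .$$
Here the $z$ are nonnegative integer vectors with $\|z\|\le C$, and each comparison
$$\zeta_z(u)=\sum_p z_ps_pu_{a(p)}(\xi_p)$$
is valid and has its direction in $L$.

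*Proof.* Mark on each link $a$ the points $x_a$, $y_a$, the prescribed cut and the levels in $\Sigma$, and cut at the marks. For every cost system $u$,
$$\Delta_u(x,y)\le\sum_p\lambda_ps_pu_{a(p)}(\xi_p). \tag{4}$$
The vectors of values at the marks that are nondecreasing on each link and satisfy the inequalities of $\Sigma$ form a rational polyhedral cone $U$. Let $U'$ be its image under $u\mapsto w=(s_pu_{a(p)}(\xi_p))_p$. Only finitely many cones and maps occur for given $|E|$ and $n$.

By the bound of Hoffman (1952), each $w\in U'$ has a preimage with entries at most $C\|w\|_\infty$ in absolute value. This preimage extends to a cost system with the same bound that equals $u_{a(p)}(\xi_p)$ inside each part $p$, so that (4) is an equality. Hence $\lambda\cdot w\le C\eta\|w\|_\infty$ on $U'$. By duality, $\lambda$ is within $C\eta$ of the polar cone $W$ of $U'$, and we apply (3).

Each $\zeta_z$ is nonpositive on $U$. The cone $U$ contains the values of $t$ and of every constant cost system in $L^\perp$. So $\zeta_z$ is valid and has its direction in $L$. ∎

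We call the vectors $z$ *rays*, with *weights* $\ell_z$. Since $s_pt_{a(p)}(x_{a(p)})\le s_pt_{a(p)}(\xi_p)$, the direction $d$ of a ray satisfies $d\cdot t(x)\le0$. Up to a remainder of norm at most $C\eta$, the vector $y-x$ is the weighted sum of these directions.

### 3.2 A chain theorem

A link is *one-way* in a sequence $x^0,x^1,\dots$ if its flow is monotone along the sequence.

**Theorem 3.3.** For all $E$, $L$ and $n$ there is an $N$ with the following property. Let $t$ be a cost system and $x^0,\dots,x^T$ a sequence such that every link is one-way or has a function $t_a$ that is an increasing bijection of $\mathbb R$. If each step $(x^{i-1},x^i)$ is $(n,\eta_i)$-certified in $L$, then $(x^0,x^T)$ is $(N,N\sum_i\eta_i)$-certified in $L$.

*Proof.* Partition $E$ into a set $A$ of one-way links and a set $B$ of links with bijective $t_b$. We use induction on $|B|$ and, for fixed $|B|$, on $\dim L$. Each induction hypothesis covers all $E$ and $n$. A link can be reflected, by replacing $x_a$ with $-x_a$ and $u_a(\xi)$ with $-u_a(-\xi)$. So we assume that the flows on $A$ are nondecreasing.

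Put $t^i=t(x^i)$ and $F(i,j)=\sum_{i<h\le j}\eta_h$. We write $F$ when the interval of indices is clear. The intervals $[i,j]$ of a family are *good* if $(x^i,x^j)$ is $(C,CF(i,j))$-certified in $L$. Throughout, "bounded" and the letter $C$ refer to constants that depend only on $E$, $L$, $n$ and previously chosen constants. They never depend on $t$ or on the sequence. Single steps are good, and so are concatenations of boundedly many good intervals.

Let $D$ be the set of integer vectors $d\in L$ with $\|d\|\le C_0$ and $d_A\ge0$. We take $C_0$ large enough to cover the directions of rays of single steps and the vectors in conformal decompositions for $L$. For $d\in D$, the number $d_A\cdot t^i_A$ is nondecreasing in $i$. Put
$$r^i=\max_{d\in D}|d\cdot t^i|.$$

If $B$ is empty, split the sequence into boundedly many intervals $[i,j]$ on which $D^-=\{d\in D:d\cdot t^h\le0\}$ does not depend on $h$. Up to a remainder of norm $CF$, the vector $x^j-x^i$ is a nonnegative combination of $D^-$. The comparisons $d\cdot u(x^j)$, $d\in D^-$, show that $[i,j]$ is good. From now on $B$ is nonempty.

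**Step 1: making a link one-way.** *Let $b\in B$, and let $k_0\le\dots\le k_s$ be such that all $[k_{h-1},k_h]$ are good. Put $V=\sum_h(x_b^{k_h}-x_b^{k_{h-1}})^+$. Then $(x^{k_0},x^{k_s})$ is $(C,C(F+V))$-certified.*

Replace $x_b^{k_h}$ by $v_h=\min_{g\le h}x_b^{k_g}$, and put $w_h=x_b^{k_h}-v_h$. Then $w_s\le V$ and $\sum_h|w_h-w_{h-1}|\le2V$. For each $h$, either $v_h=v_{h-1}$ or $w_h=0$. In both cases the replacement changes $\Delta_u$ for the $h$th pair by at most $|w_h-w_{h-1}|$ when $|u_b|\le 1$. Link $b$ is now one-way, so the induction hypothesis applies. Restoring the last point adds at most $V$ to the error. This proves the claim.

We use Step 1 through the following device. An *event* is a pair of distinct indices with a prescribed property. Suppose that, within some interval, the subintervals without an event are good. Cut the interval greedily into shortest *blocks* that contain an event, with consecutive blocks sharing an endpoint, followed by a remainder without an event. A block is an event-free interval followed by one step. Hence every interval that meets boundedly many blocks is good.

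By Step 1, the whole interval is then good if, for some $b\in B$, we can choose an index $k_h$ in each block so that
$$x_b^{k_{h+1}}\le x_b^{k_h}+CF(\text{blocks }h\text{ and }h+1). \tag{5}$$
When goodness of the event-free subintervals implies goodness of the whole interval, we say that the events can be *removed*. Boundedly many kinds of events can be removed one after another.

**Step 2: level crossings.** *Fix $b\in B$ and $\theta\in\mathbb R$, and call $i$ a fall if $x_b^i>\theta\ge x_b^{i+1}$. The events $(i,i+1)$ given by falls can be removed.*

For a fall $i$, consider the levels of link $b$ in $(\theta,x_b^i)$ that occur in the certificate of the step $(i,i+1)$. Let $l_i$ be the lowest of them, or $l_i=x_b^i$ if there are none. We prove the following by induction on $\nu$, for all $\theta$:

> If $i_1<\dots<i_s$ are falls with at most $\nu$ such levels each, and all $[i_h+1,i_{h+1}]$ are good, then $[i_1,i_s]$ is good.

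The case $\nu=n^2$ gives the claim.

A run of consecutive members of the list with $\min x_b^i>\max l_i$ spans a good interval. This is the statement for $\nu-1$, with $\theta$ replaced by $\max l_i$; for $\nu=0$ no such run exists. Divide the list greedily into shortest disjoint *groups* with $\min x_b^i\le\max l_i$. A group without its last member is such a run or is empty, and the same holds for the leftover members. Thus an interval from $i_h$ or $i_h+1$ to a later member is good if it spans boundedly many groups.

Let $k_g$ minimize $x_b^i$ in group $g$. Call group $g$ *covered* if $x_b^{k_g}\le l_j$ for some $j$ in group $g+1$. If $g$ is neither covered nor last, then $x_b^{k_{g+1}}<x_b^{k_g}$. By Step 1 with $V=0$, the interval $[k_g,k_{g'}]$ is therefore good whenever it spans boundedly many covered groups. Keep $k_g$ for every second covered group, and call these indices $j_1<\dots<j_w$. It remains to treat $[j_1,j_w]$ for $w\ge2$.

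Put $\beta_u(\xi)=\int_\theta^\xi(u_b-u_b(\theta))\ge0$. Between $j_h$ and $j_{h+1}$ there is a fall $j$ with $l_j\ge x_b^{j_h}$ such that $[j_h,j]$ and $[j+1,j_{h+1}]$ are good. If $u$ obeys the certificate of the step $(j,j+1)$, it still does so after we lower $u_b$ to $u_b(\theta)$ on $(\theta,l_j)$. This change raises $\Delta_u(x^j,x^{j+1})$ by $\beta_u(l_j)\ge\beta_u(x_b^{j_h})$. So every $u$ that obeys the three certificates satisfies
$$\Delta_u(x^{j_h},x^{j_{h+1}})+\beta_u(x_b^{j_h})\le CF(j_h,j_{h+1}). \tag{6}$$
The same bound then holds for
$$\hat\Delta_u(x,y)=\Delta_u(x,y)+\beta_u(x_b)-\beta_u(y_b),$$
in which link $b$ contributes the linear term $u_b(\theta)(y_b-x_b)$.

Now freeze the flow on $b$ at $\theta$. Add two one-way links $b^+$ and $b^-$, with constant cost $t_b(\theta)$, which receive the positive and the negative increments of $x_b^{j_h}$. Replace $L$ by its preimage under the map that adds the two new coordinates to coordinate $b$. Each pair $(j_h,j_{h+1})$ is certified in the new system once we add comparisons stating that $u_{b^\pm}$, at the final flows of that pair, equal $u_b(\theta)$.

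The induction hypothesis on $|B|$ applies to the new sequence. Substitute $u_{b^\pm}\equiv u_b(\theta)$ in the resulting certificate. This gives boundedly many valid comparisons of bounded size, with directions in $L$, that imply $\hat\Delta_u(x^{j_1},x^{j_{w-1}})\le CF$. Adding (6) for $h=w-1$ yields $\Delta_u(x^{j_1},x^{j_w})\le CF$, as required.

Without falls, a level is crossed at most once. Hence, given boundedly many levels on links of $B$, it suffices to treat intervals on which none of them is crossed.

**Step 3: intervals with a single scale of travel times.** *For each constant $R$, an interval is good if every $t_b^i$, $b\in B$, varies on it by at most $R\min_i r^i$.*

If $\min r^i=0$, the links of $B$ do not move and are one-way. Otherwise let $H\ge C_0$ be a large constant, chosen below, and put
$$\alpha_0=\frac{\min_i r^i}{H^{|D|+2}+C_0+1}.$$
By Step 2 we may assume that every $t^i_b$, $b\in B$, varies by at most $\alpha_0$. Let $g_d^i$ be $d\cdot t^i$ with the travel times on $B$ frozen at the first index. It is nondecreasing in $i$ and differs from $d\cdot t^i$ by at most $C_0\alpha_0$. After a bounded number of splits, each $g_d^i$ keeps its position relative to all the numbers $\pm H^j\alpha_0$, $1\le j\le|D|+2$.

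For some $\alpha=H^j\alpha_0$ with $1\le j\le|D|+1$, no $|g^i_d|$ lies in $(\alpha,H\alpha]$. Call $d$ *neutral* if $|g^i_d|\le\alpha$, so that $|d\cdot t^i|\le2\alpha$. Every other $d\in D$ has $|d\cdot t^i|\ge(H-1)\alpha$ with a constant sign, and we call it *steep* if the sign is negative. By the choice of $\alpha_0$, some $d$ is not neutral. For $H$ large in terms of $D$, that $d$ lies outside the span $L'$ of the neutral vectors. Thus $\dim L'<\dim L$.

Every ray of a step has a neutral or steep direction. Let $\mu_d$ be the total weight of rays with steep direction $d$, and let $\mu=\sum\mu_d$. By (4), the neutral rays alone certify the steps in $L'$, with total error $C(F+\mu)$. Apply the induction hypothesis for $L'$, and then Lemma 3.2, to the endpoints $x,y$ of the interval. For every $u$ that obeys the resulting rays, (4) gives
$$\Delta_u(x,y)\le u(y)\cdot v,\qquad v=\sum_pe_ps_p\mathbf 1_{a(p)} .$$
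Here $\|v\|\le C(F+\mu)$ and $v-(y-x)\in L'$. Therefore
$$v=\sum_{d\text{ steep}}\mu_dd+\sum_{d'\text{ neutral}}\nu_{d'}d'+v',\qquad\|v'\|\le CF,\quad\sum|\nu_{d'}|\le M(F+\mu).$$
The integer $M$ does not depend on $H$, because $L'$ is spanned by a subset of $D$.

Take $H\ge2M+1$. Then the comparisons $(d\pm Md')\cdot u(y)$, for steep $d$ and neutral $d'$, are valid, and we add them. Put $\chi=\max_{d'}|d'\cdot u(y)|\le C_0$. The new comparisons give $d\cdot u(y)\le-M\chi$ for steep $d$. Hence
$$\Delta_u(x,y)\le-M\chi\mu+M\chi(F+\mu)+CF\le CF .$$

**Step 4: fixing a reference travel time.** For $b\in B$ let $I^i=[t_b^i-r^i,\,t_b^i+r^i]$. We claim that
$$I^i\cap I^j=\emptyset\quad\Longrightarrow\quad|x_b^j-x_b^i|\le CF(i,j)\qquad(i<j). \tag{7}$$
Indeed, $x^j-x^i$ is within $CF(i,j)$ of $L$, and its conformal decomposition uses vectors $d\in D$. If one of them had $d_b\ne0$, then
$$|t_b^j-t_b^i|\le d\cdot(t^j-t^i)\le r^i+r^j,$$
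and the two intervals would meet.

Take as events the pairs with disjoint intervals. If $I^i$ lies to the left of $I^j$ and $I^{i'}$ to the left of $I^{j'}$, then $I^i$ lies to the left of $I^{j'}$ or $I^{i'}$ to the left of $I^j$. By (7), the four values of $x_b$ in events of two consecutive blocks differ by at most $CF$ of these blocks. So (5) holds, and the events can be removed.

Intervals of the line that meet pairwise have a common point. We may therefore assume that there are numbers $\bar t_b$ with $|t_b^i-\bar t_b|\le r^i$ for all $i$ and all $b\in B$. By Step 2 and reflection, we may also assume that $\gamma_b^i=t_b^i-\bar t_b\ge0$.

**Step 5: varying scales.** Put
$$\gamma^i=\max_{b\in B}\gamma_b^i,\qquad\sigma^i=\max_{d\in D}\,(-d_B\cdot\bar t-d_A\cdot t_A^i),\qquad\kappa^i=\max(\gamma^i,\sigma^i),$$
and $\theta_b(\kappa)=t_b^{-1}(\bar t_b+\kappa)$. Then $\sigma^i$ is nonnegative and nonincreasing, and $\kappa^i\le Cr^i$.

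Let $z$ be a ray of a certified pair $(x^i,x^j)$ with $i\le j$. By conformal decomposition, its direction is a nonnegative combination of $D$ of total weight at most $\|z\|$. Validity of $\zeta_z$ thus gives
$$\sum_{p:\,a(p)\in B}z_ps_p\big(t_{a(p)}(\xi_p)-\bar t_{a(p)}\big)\le\|z\|\,\sigma^i. \tag{8}$$
All the differences in (8) are nonnegative, and those with $s_p=-1$ are at most $\gamma^i$. So a rising part that occurs in a ray has difference at most $2\|z\|\kappa^i$. The parts that occur in no ray have total length at most $\|e\|$. Consequently, for good intervals $[i,j]$ there is a constant $R\ge1$ with
$$x_b^j\le\theta_b(R\kappa^i)+RF(i,j)\qquad\forall\,b\in B. \tag{9}$$
If also $x_B^j\ge x_B^i$, there are no falling parts, and
$$x_b^j\le\max\{x_b^i,\theta_b(R\sigma^i)\}+RF(i,j)\qquad\forall\,b\in B. \tag{10}$$
We finish in four stages.

*(i) For each constant $R\ge 1$, an interval is good if (9) holds for all $i\le j$ in it.*

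For each $b$, take as events the pairs $i,j$, in either order, with $\gamma_b^j>R\kappa^i$. Let $k_h$ maximize $x_b$ in block $h$. If $i,j$ is an event in block $h$, then (9) gives
$$x_b^{k_{h+1}}\le\theta_b(R\kappa^i)+RF(i,k_{h+1})\le x_b^{k_h}+RF(i,k_{h+1}).$$
So these events can be removed. Without them, $\max_j\gamma^j\le CR\min_i r^i$, and Step 3 applies.

*(ii) Call $i<j$ a total rise if $\gamma_b^j>\kappa^i$ for all $b\in B$. An interval without a total rise is good.*

By (i), it suffices to prove (9). Fix $i<j$ and put $\kappa=\kappa^i$. We form an auxiliary sequence for $i\le h\le j$. Its links are those of $B$, with flows $y_b^h=\max\{x_b^h,\theta_b(\kappa)\}$ and costs $t_b-\bar t_b$, and one extra link $a_0$ with constant cost $-\kappa$.

Put each original step in normal form with cuts at the points $\theta_b(\kappa)$. For a ray $z$, let $\zeta_z^+$ consist of the terms from parts on $B$ above these cuts. By (8), its value at the new costs is at most $2\|z\|\kappa\le M\kappa$, for a bounded integer $M$. In this step, increase the flow on $a_0$ by $M\sum_z\ell_z$. The comparisons $\zeta_z^+(u)+Mu_{a_0}(y_{a_0}^h)$ are valid. By (4), they certify the auxiliary step in the whole space, with error $C\eta_h$.

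Since there is no total rise, at every index some $y_b^h$ equals $\theta_b(\kappa)$. For each $b$, take as events the pairs of indices at which this happens. The device of Step 1 uses only the induction hypothesis for $|B|-1$, so it applies to the auxiliary sequence, and (5) is trivial. An interval without these events has at most $|B|$ indices.

Hence $(y^i,y^j)$ is $(C,CF(i,j))$-certified. In its normal form all parts rise, and the only negative terms come from $a_0$. So every part on $B$ that occurs in a ray ends at a cost of at most $C\kappa$. This gives (9).

*(iii) There is a constant $G\ge1$ such that an interval is good if $\gamma^i\ge G\sigma^i$ throughout it.*

Here $\kappa^i=\gamma^i$. Take the total rises as events. By (ii), intervals within two consecutive blocks are good with a constant independent of $G$. Let $G$ be the corresponding $R$ in (10).

Let $(i,j)$ and $(i',j')$ be total rises in consecutive blocks, and let $i^*\in\{i,i'\}$ have the smaller value of $\gamma$. Then $(i^*,j')$ is a total rise, so $x_B^{j'}\ge x_B^{i^*}$. By (10),
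$$x_b^{j'}\le\theta_b(\gamma^{i^*})+GF(i^*,j')\le x_b^j+GF(i^*,j').$$
This is (5), so the total rises can be removed.

*(iv) The whole interval is good.*

Given $i\le j$, let $h$ be the last index in $[i,j]$ with $\gamma^h<G\sigma^h$, or $h=i$ if there is none. By (iii), $[h,j]$ is good. Since $\sigma$ is nonincreasing, $\kappa^h\le G\kappa^i$. Thus (9) for $[h,j]$ implies (9) for $[i,j]$, with $R$ replaced by $RG$. Now (i) completes the induction. ∎

## 4 Proof of the stability properties

We first apply Theorem 3.3 to continuous paths. Let $\mathcal D\subset\mathbb Z^E$ be finite, and consider a path with $\dot x=\sum_{d\in\mathcal D}s_d(\tau)d$, where the $s_d\ge0$ are locally integrable. The *volume* of the moves with a given property is the integral of the rates $s_d$ over the pairs $(d,\tau)$ that have the property.

**Lemma 4.1.** There is a constant $K=K(\mathcal D)\ge1$ with the following property. Let $t$ be a continuous cost system, $\varepsilon>0$ and $T\ge0$. Let $F$ be the volume of moves in $[0,T]$ made while $d\cdot t(x(\tau))>\varepsilon$.

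1. If $t(x(0))=0$, then $x(T)$ is within $KF$ of a point $y$ with $\|t(y)\|_\infty\le K\varepsilon$.
2. The moves in $[0,T]$ made while $d\cdot t(x(\tau))<-K\varepsilon$ have volume at most $K(\|x(T)-x(0)\|+F)$.

*Proof.* Put $\hat t_a(\xi)=t_a(\xi)+\delta\xi$, an increasing bijection. Choose $\delta>0$ small and divide $[0,T]$ into short steps. We can arrange that $|\hat t_a-t_a|\le\varepsilon$ on a box containing the path. We can also arrange that $d\cdot\hat t$ at the end of a step differs by at most $\varepsilon$ from $d\cdot t$ at any time in that step.

Add two one-way links. Link $a_0$ has constant cost $-2\varepsilon$ and counts the volume of moves with $-K\varepsilon\le d\cdot t\le\varepsilon$. Link $a_1$ has constant cost $(K-1)\varepsilon$ and counts the volume of moves with $d\cdot t<-K\varepsilon$.

Suppose that a step ends at the extended flow $x'$ and contains moves in direction $d$ counted by $a_i$. Then the comparison $(d+\mathbf 1_{a_i})\cdot u(x')$ is valid for the new costs. These comparisons certify the step in the whole space, with error at most $\max\|d\|$ times its uncounted volume.

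By Theorem 3.3 and Lemma 3.2, the pair of endpoints has a normal form with $\|z\|\le N$ and $\|e\|\le NF$. The number $N$ depends only on $\mathcal D$ and not on the costs, so we may take $K=2N+2$.

For the first statement, every term of a ray is at least $-2\varepsilon$. Hence every part of an original link that occurs in a ray has $|\hat t_{a(p)}(\xi_p)|\le2N\varepsilon$. Let $y_a$ be the end of the last such part on link $a$, or $x_a(0)$ if there is none. Then $\|x(T)-y\|\le\|e\|$ and $\|t(y)\|_\infty\le(2N+1)\varepsilon$.

For the second statement, a ray that contains a part of $a_1$ also contains a part of an original link. Otherwise its value would be at least $(K-1)\varepsilon-2N\varepsilon>0$. Such rays therefore have total weight at most $\|x(T)-x(0)\|$. The flow on $a_1$ is at most $N$ times this weight, plus $\|e\|$. ∎

The next lemma is a standard proximity argument. From here on, constants depend only on $m$, which also bounds the number of routes. Let $\pi_k=c_k-\min_{j\sim k}c_j$ be the excess travel time of route $k$.

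**Lemma 4.2.** If $f$ is a $\rho$-equilibrium and $f^*$ is a UE, then $\|t(x)-t(x^*)\|_\infty\le C\rho$.

*Proof.* Consider the subspace of pairs $(d,g)$ in which $g$ is a demand-preserving change of route flows and $d$ is the induced change of link flows. Decompose $(x-x^*,f-f^*)$ conformally in it. If $x_a\ne x_a^*$, some vector $(d,g)$ of the decomposition has $d_a\ne0$, and
$$|t_a(x_a)-t_a(x_a^*)|\le d\cdot(t(x)-t(x^*))=g\cdot(\pi-\pi^*).$$
If $g_k>0$, then $f_k>0$ and $\pi_k\le\rho$. If $g_k<0$, then $f_k^*>0$ and $\pi_k^*=0$. So the right-hand side is at most $\|g\|\rho$. ∎

*Proof of Theorem 2.2.* We may assume that $\varepsilon>0$, since a $0$-rational process is $\varepsilon$-rational for every $\varepsilon>0$.

**(a)** Let $t^0$ and $\pi^0$ be the initial link travel times and excesses. We apply Lemma 4.1 with one coordinate for each link and one for each route. Link $a$ has cost $t_a-t_a^0$. Route $k$ has cost $w_k\equiv0$ if $f_k(0)>0$, and otherwise
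$$w_k(\xi)=\pi_k^0\min\{1,\xi^+/\delta\},$$
where $\delta>0$ is small. All costs vanish initially. For a switch from $j$ to $k$, the product of its direction with these costs is
$$(c_k-c_j)-(\pi_k^0-\pi_j^0)+w_k-w_j\le\varepsilon+\pi_j^0-w_j(f_j).$$
This is at most $\varepsilon+\rho$ unless $0<f_j<\delta$. On a fixed interval $[0,T]$, the volume of the exceptions tends to $0$ with $\delta$, by dominated convergence.

The constant $K$ does not depend on $\delta$. Letting $\delta\to0$ in the first statement of Lemma 4.1 gives
$$\|t(x(T))-t^0\|_\infty\le K(\varepsilon+\rho).$$
It also gives $f_k(T)=0$ whenever $\pi_k^0>K(\varepsilon+\rho)$, since the point $y$ then has $y_k<\delta$. Thus $f(T)$ is a $(m+1)K(\varepsilon+\rho)$-equilibrium, and Lemma 4.2 completes (a).

**(b)** Now use only the link coordinates. Let $\mathcal D$ consist of the differences of incidence vectors of routes $j\sim k$, so that $\|d\|\le m$. By the second statement of Lemma 4.1 with $F=0$, the switches that save more than $K\varepsilon$ have total volume at most $KmQ$. All other switches have $|d\cdot t|\le K\varepsilon$.

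Let $\bar x$ be a limit point of $x(\tau)$, and put $H=m(3K+2)+3$. Choose $\alpha=H^jK\varepsilon$, with $0\le j\le|\mathcal D|$, so that no $|d\cdot t(\bar x)|$ lies in $(\alpha,H\alpha]$. Then choose a late time $\tau_0$ with $x(\tau_0)$ near $\bar x$, and put $t^0=t(x(\tau_0))$, so that two conditions hold:

- Every $|d\cdot t^0|$ is either at most $2\alpha$ or at least $(H-1)\alpha$.
- The volume $F_0$ of later switches that save more than $K\varepsilon$ is so small that moving a feasible link flow by $KF_0$ changes its travel time by at most $\alpha$.

Suppose that $\|t(x(\tau))-t^0\|_\infty$ first reaches $(3K+2)\alpha$ at a time $T>\tau_0$. During $[\tau_0,T]$, a switch with $|d\cdot t|\le K\varepsilon$ has
$$|d\cdot t^0|\le\alpha+m(3K+2)\alpha<(H-1)\alpha .$$
Hence it has $|d\cdot t^0|\le2\alpha$ and $d\cdot(t-t^0)\le3\alpha$. Apply the first statement of Lemma 4.1 to the costs $t-t^0$, with tolerance $3\alpha$ and $F\le F_0$. It gives $\|t(x(T))-t^0\|_\infty\le(3K+1)\alpha$, a contradiction.

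So the link travel times stay within $(3K+2)\alpha\le C\varepsilon$ of $t^0$ after $\tau_0$. This proves (b).

**(c)** By the proof of (b), after $\tau_0$ all route travel times stay within $\beta$ of fixed numbers $\bar c_k$, where $K\varepsilon\le\beta\le C\varepsilon$. Let route $k$ minimize $\bar c$ for its O-D pair, and let $j\sim k$ have $\bar c_j\ge\bar c_k+4\beta$. Then $c_j-c_k\ge2\beta$ and $\tilde c_j-\tilde c_k\ge\beta$ after $\tau_0$.

Under (1), we have $s_{jk}\ge\beta f_j$, and these switches save more than $K\varepsilon$. So $f_j$ is integrable. It is also Lipschitz, and hence tends to $0$.

Under (2), all route flows stay positive and
$$\frac{d}{d\tau}\ln\frac{f_j}{f_k}=-q(\tilde c_j-\tilde c_k)\le-q\beta,$$
so again $f_j\to0$.

In both cases every limit point of $f(\tau)$ is a $6\beta$-equilibrium, and Lemma 4.2 completes the proof. ∎

## 5 Discussions

For static networks with separable link performance functions, the stability of UE does not rest on a particular swapping rule, on exact perception, or on bounds for the slopes of the functions. Errors of size $\varepsilon$ can move route flows a long way when routes are nearly tied. They cannot sustain oscillations of travel times larger than $C(m)\varepsilon$, and starting from UE they cannot create larger differences among the used routes of an O-D pair. The example in Section 2.3 shows that this is a consequence of separability. The existence of a convex potential is not enough.

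The result is structural rather than numerical. The nested inductions give a constant far above the lower bound in Remark 4, and the true growth of $C(m)$ is open. We also give no bound on the time after which (b) and (c) take effect. Finally, the proof requires the travel time on a link to depend only on its current flow, so it does not cover dynamic traffic assignment with queues.
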